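# A Staircase of Sharp Thresholds for Estimating the Number of Blocks by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Sarkar and Cheng estimate the number of blocks of a network by the trace of the solution of a trace-penalized semidefinite program. We find how far their guarantee can be improved when the blocks have equal size $m$, and $m$, the number of blocks and the average degree $d$ grow as powers of $n$. In units of the Kesten–Stigum bound, the threshold for exact recovery is $2$ when $m$ is polynomially larger than $\sqrt n$. Below $\sqrt n$ it is a staircase with levels $\frac12,\,1,\,\frac{1+\sqrt7}{3},\,\sqrt2,\dots$, which rises each time $m$ passes a power of $\sqrt d$. We determine the curves joining the levels, and show that knowing the number of blocks does not lower the threshold. We also compute the trace when the penalty is too small. Even on a graph with no blocks, it passes through a sequence of spurious resolutions.

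## 1 Introduction

The semidefinite program (SDP) of Yan, Sarkar and Cheng [21] returns a clustering matrix whose trace estimates the number of blocks $r$. Its only tuning parameter is a penalty $\lambda$ on the trace. They prove exact recovery when $\lambda$ exceeds a constant multiple of $\sqrt d$ and stays below the signal strength. They also observe that varying $\lambda$ reveals clusters at several resolutions, and leave the analysis of this effect open.

In this paper we ask how small the penalty and the signal can be, and what the program returns when they are smaller.

The dual certificate of [21] needs $\lambda$ to exceed the top eigenvalue of the noise, which is about $2\sqrt d$. We show that this is necessary for large blocks, but not for small ones. For small blocks the constraint $X\ge0$ cancels part of the noise. How much it cancels depends on the number of steps $j$ for which $d^{j/2}$ is still below the block size. As a result the threshold is piecewise constant in $\log m/\log d$, and its values are zeros of orthogonal polynomials. On the lowest step, the program recovers both $r$ and the partition at half the signal of the Kesten–Stigum bound. On every step we prove a matching lower bound, valid for all choices of $\lambda$.

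The matrices that defeat the true clustering are built from the noise alone, so they also appear in an Erdős–Rényi graph. There the program reports $(2+o(1))n/\sqrt d$ blocks throughout $0<\lambda/\sqrt d<1/2$. It then reports about $n/d$ blocks, then about $n/d^{3/2}$, and so on down to $\sqrt n$.

Section 2 sets up the problem and Section 3 discusses related work. Section 4 states the results and constructs the dual and primal witnesses. Section 5 gives examples. The remaining proofs are in the appendices.

## 2 Problem Setup and Notations

Partition $n=rm$ nodes into blocks $S_1,\dots,S_r$ of size $m$. Edges are independent, with probability $p$ inside blocks and $q\le p$ between them. Let $A$ be the adjacency matrix, $\delta=p-q$ and $d=nq$. We assume throughout that

$$
d=n^{\alpha+o(1)},\qquad m=n^{\beta+o(1)},\qquad \frac{m\delta}{\sqrt d}\to\mu, \tag{1}
$$

where $\alpha,\beta\in(0,1)$ and $\mu\in[0,\infty)$ are fixed. The average degree is then $(1+o(1))d$, and the Kesten–Stigum bound is $\mu=1$. Note that $\mu>0$ forces $2\beta\ge\alpha$.

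**The programs.** The normalized clustering matrix $X_0$ has entries $1/m$ within blocks and $0$ between blocks. It is a projection of trace $r$. Let $\mathcal X=\{X: X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1\}$. We consider

$$
\begin{aligned}
&\max\{\langle A,X\rangle-\lambda\operatorname{tr}X : X\in\mathcal X\}, &&\text{(SDP-}\lambda)\\
&\max\{\langle A,X\rangle : X\in\mathcal X,\ \operatorname{tr}X=r\}, &&\text{(SDP-PW)}\\
&\max\{\langle A,X\rangle : X\in\mathcal X,\ X_{uu}=1/m\ \text{for all }u\}. &&\text{(SDP-D)}
\end{aligned}
$$

The first two are the programs of [21], the second being due to Peng and Wei [15]. The third is the standard relaxation for blocks of known equal size [1, 2, 12].

**The constants.** Let $P_0=1$, $P_1=x$ and $P_{i+1}=xP_i-P_{i-1}$, so that $P_i(2\cos\theta)=\sin((i+1)\theta)/\sin\theta$. These Chebyshev polynomials are orthonormal for the semicircle law $\sigma$ on $[-2,2]$. The *coefficients* of a polynomial $g$ are the numbers $g_i=\int gP_i\,d\sigma$. We call $g$ *nonnegative* if $g\ge0$ on $[-2,2]$. Define

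$$
F_{2k}=P_{k+1}\quad(k\ge0),\qquad F_{2k+1}=(k+2)P_{k+2}+(k+3)P_{k+1}\quad(k\ge-1).
$$

Let $\kappa_j$ be the largest zero of $F_j$. For $j\ge1$ put $\psi_j=-F_j/F_{j-2}$ and $c_j=-\psi_j'$. We will see that $0=\kappa_0<\kappa_1<\cdots$ and $\kappa_j\to2$.

| $j$ | $\kappa_j$ | $\psi_j(\tau)$ | $c_j(\tau)$ |
|---|---|---|---|
| 1 | $1/2$ | $1-2\tau$ | $2$ |
| 2 | $1$ | $\tau^{-1}-\tau$ | $1+\tau^{-2}$ |
| 3 | $(1+\sqrt7)/3$ | $(2+2\tau-3\tau^2)/(2\tau-1)$ | $6(\tau^2-\tau+1)/(2\tau-1)^2$ |
| 4 | $\sqrt2$ | $(2\tau-\tau^3)/(\tau^2-1)$ | $(\tau^4-\tau^2+2)/(\tau^2-1)^2$ |

We write $J=\mathbf 1\mathbf 1^T$. For a matrix $M$, $\|M\|$ is the operator norm, $|M|_\infty$ is the largest absolute entry, and $M_S$ is the principal submatrix on $S$. "With high probability" (w.h.p.) means with probability tending to one. Error terms are uniform over matrix entries, and $c,C$ are positive constants independent of $n$.

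## 3 Related Work

**Convex relaxations with many blocks.** Chen and Xu [6] and Pirinen and Ames [17] give recovery conditions for a growing number of clusters, up to constant factors. Hajek, Wu and Xu [12] prove necessary conditions, and show that (SDP-D) is statistically suboptimal when $r\gg\log n$. For one hidden community in Gaussian noise, the spectral terms in their necessary and sufficient conditions carry the constants $1/2$ and $2$.

The closest sharp result is by Guo, Fang and Lu [11]. They determine when (SDP-D) is tight for $r\asymp\log n$, and their spectral condition is $\mu>2$ in our notation. Our top level extends that constant to polynomially many blocks. To our knowledge the other levels, and the transitions between them, are new.

Beyond $\sqrt n$ blocks, counting walks or motifs can succeed far below the Kesten–Stigum bound [5, 8]. Our lower bounds concern the three programs above, not all efficient algorithms.

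**Tuning paths.** The trace of the solution is known to be monotone in $\lambda$ [7, 16]. For point clouds, Chen and Yang [7] read candidate numbers of clusters off the flat parts of the path. We know of no earlier computation of the path on a random graph.

**Techniques.** The link between Chebyshev polynomials and non-backtracking walks is classical; see [9]. Witnesses for SDPs have been built from such polynomials by Banks, Kleinberg and Moore [3], by Banks, Mohanty and Raghavendra [4], and by Potechin and Xu [18]. Our extremal problem is of Chebyshev's type [19, §7.72], and its optimizers are the polynomials of Levenshtein's bound for codes [14]. The $\ell_1$ identity in Section 4.2 is used by Giraud and Verzelen [10]. The moment counts in Appendix C follow the style of norm bounds for sparse graph matrices [13].

## 4 Main Result

Call the parameters *generic* in either of the following cases, and define $\kappa$ accordingly:

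$$
\kappa=\begin{cases}\kappa_j & \text{if }\beta<1/2\text{ and } j<2\beta/\alpha<j+1\text{ for an integer }j,\\ 2&\text{if }\beta>1/2.\end{cases}
$$

In the first case $d^{j/2}\ll m\ll d^{(j+1)/2}$. Our first theorem gives the exact range of the tuning parameter.

**Theorem 1.** *Let the parameters be generic with $\mu>0$, and let $\lambda=\tau\sqrt d$ for fixed $\tau>0$. W.h.p. every solution $\hat X$ of (SDP-$\lambda$) satisfies:*

1. *$\operatorname{tr}\hat X\ge n^{c}\,r$, if $\tau<\kappa$;*
2. *$\hat X=X_0$, if $\kappa<\tau<\mu$;*
3. *$\operatorname{tr}\hat X=o(r)$, if $\tau>\max(\kappa,\mu)$.*

**Remark 1.** If $\mu<\kappa$, no fixed $\tau\ne\kappa$ gives even the order of magnitude of $r$. For comparison, the separation condition of [21] requires $\mu\ge c\sqrt{p/q}$. When $r\gg\sqrt d$, and in particular when $\beta<1/2$, we have $p/q\to\infty$, so that condition covers no finite $\mu$.

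The next theorem treats known $r$ and the transitions between levels. For generic parameters set $\mu_*=\kappa$. If $\beta<1/2$, $2\beta/\alpha=j$ is an integer, and $m/d^{j/2}\to s\in[0,\infty]$, set

$$
\mu_*=\min_{\kappa_{j-1}\le\tau\le\kappa_j}\{\tau+s\,\psi_j(\tau)\}, \tag{2}
$$

read as $\kappa_j$ when $s=\infty$.

**Theorem 2.** *Let $\mu>0$ and let $\mu_*$ be as above.*

1. *If $\mu>\mu_*$, then w.h.p. $X_0$ is the unique solution of (SDP-PW), of (SDP-D), and of (SDP-$\lambda$) for a suitable fixed value of $\lambda/\sqrt d$.*
2. *If $\mu<\mu_*$, then w.h.p. $X_0$ solves neither (SDP-PW) nor (SDP-D), and there is no $\lambda\in\mathbb R$ for which it solves (SDP-$\lambda$).*

The second part rules out every data-driven choice of $\lambda$. The last theorem describes the spurious solutions.

**Theorem 3.** *Let $\lambda=\tau\sqrt d$ with $\tau$ fixed. W.h.p. the following hold for every solution $\hat X$ of (SDP-$\lambda$).*

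1. *If $j\ge1$, $j\alpha<1$, $\delta=o(d^{(1-j)/2})$ and $\kappa_{j-1}<\tau<\kappa_j$, then*
$$\operatorname{tr}\hat X=(c_j(\tau)+o(1))\,\frac{n}{d^{j/2}}.$$
2. *Let $\delta=0$, and let $L$ be the largest integer with $L\alpha<1$. Then $\operatorname{tr}\hat X=n^{1/2+o(1)}$ if $\kappa_L<\tau<2$, and $\hat X=J/n$ if $\tau>2$.*

The condition on $\delta$ in the first part holds for an Erdős–Rényi graph, and also whenever $m\gg d^{j/2}$. On these parts of the path, the leading term of the estimate does not depend on whether there are blocks at all.

### 4.1 Polynomials and Non-backtracking Walks

Both witnesses rest on two lemmas, proved in Appendices B and C.

**Lemma 1.** *We have $0=\kappa_0<\kappa_1<\cdots$ and $\kappa_j\to2$. Let $j\ge1$ and $\tau\in(\kappa_{j-1},\kappa_j]$. Then $\psi_j(\tau)\ge0$, and every nonnegative polynomial $g$ of degree at most $j$ satisfies*

$$g_1\le\tau g_0+\psi_j(\tau)\,g_j. \tag{3}$$

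*Equality holds for a monic nonnegative polynomial $g^{j,\tau}$ of degree $j$, whose coefficients are nonnegative and continuous in $\tau$.*

Let $G$ be obtained from $A$ by resampling the pairs inside blocks with edge probability $q$. Then $G\sim G(n,q)$. Put

$$W=(G-\mathbb EG)/\sqrt d,\qquad H=A-\mathbb EA-pI.$$

A walk $x_0,\dots,x_i$ in the complete graph is *non-backtracking* if $x_{t+1}\ne x_{t-1}$ for all $t$. Let $N_i(u,v)$ be the sum of $\prod_tW_{x_{t-1}x_t}$ over such walks of length $i$ from $u$ to $v$, with $N_0=I$. Let $a_i(u,v)$ be the number of these walks that lie in $G$.

**Lemma 2.** *For each fixed $i\ge1$, the following hold w.h.p.*

- *(a) $\|W\|\le2+o(1)$ and $\|N_i-P_i(W)\|=o(1)$.*
- *(b) $\|(N_i)_S\|\le n^{o(1)}\big(\sqrt{|S|/n}+d^{-i/2}\big)$ for all $S$ of the form $\{u,v\}$, $S_k$ or $S_k\cup\{v\}$.*
- *(c) $d^{i/2}N_i(u,v)=a_i(u,v)-(1+o(1))d^i/n$ for $u\ne v$, and $\sum_va_i(u,v)\le(1+o(1))d^i$.*
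- *(d) If $i\alpha<1$, there is a symmetric $M$ with $\|M\|=o(d^{i/2})$ and $M_{uv}=a_i(u,v)(a_i(u,v)-1)+o(1)$ for $u\ne v$.*
- *(e) $\|H-\sqrt d\,W\|=o(\sqrt d)$ and $|X_0H|_\infty=o(\sqrt d/m)$.*

Since $\langle J,X\rangle=n$ on $\mathcal X$, we may use the objective

$$\Phi_\lambda(X)=\langle A-qJ-\lambda I,X\rangle=\langle H,X\rangle+m\delta\langle X_0,X\rangle-\lambda\operatorname{tr}X.$$

On $\mathcal X$ we have $0\le\langle X_0,X\rangle\le r$. For $\lambda=\tau\sqrt d$ and any $X\succeq0$, parts (a) and (e) give

$$|\Phi_\lambda(X)|\le C\sqrt d\operatorname{tr}X,\qquad \Phi_\lambda(X_0)=(\mu-\tau+o(1))\,r\sqrt d. \tag{4}$$

In particular the optimal value is at least $\Phi_\lambda(J/n)\ge-C\sqrt d$.

### 4.2 Dual Certificate Witness

We lower the top eigenvalue of $W$ by subtracting a matrix $E$ whose entries have a small upper bound. Write $\xi(E)=\max_{u,v}E_{uv}+6|X_0E|_\infty$.

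**Lemma 3.** *Let $j\ge1$, $j\alpha<1$, $\tau_0\in(\kappa_{j-1},\kappa_j]$ and $\epsilon>0$. W.h.p. there is a symmetric $E$, vanishing on the diagonal blocks, such that $W-E\preceq(\tau_0+\epsilon)I$ and*

$$\xi(E)\le(1+o(1))\,\psi_j(\tau_0)\,d^{-j/2}+n^{o(1)}\big(d^{-(j+1)/2}+n^{-1/2}\big).$$

*Proof.* Write $\psi=\psi_j(\tau_0)$. Let $\mathcal C$ be the convex cone of vectors $(f_0,\dots,f_j)$, where $f$ ranges over nonnegative polynomials of any degree. Its dual cone consists of the coefficient vectors of nonnegative polynomials of degree at most $j$.

By Lemma 1, the functional $g\mapsto(\tau_0+\epsilon/2)g_0-g_1+\psi g_j$ is strictly positive on the nonzero elements of this dual cone. It therefore lies in the interior of the closure of $\mathcal C$, and hence in $\mathcal C$. So there is a nonnegative polynomial, independent of $n$, of the form

$$f=\tau_0+\epsilon/2-P_1+\psi P_j+\sum_{i>j}f_iP_i.$$

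Take $M$ from Lemma 2(d) with $i=j$, and put

$$E'=\psi\big(N_j-\tfrac12d^{-j/2}M\big)+\sum_{i>j}f_iN_i.$$

By (a), $f(W)\succeq-o(1)I$. With (a) and (d) this gives $W-E'\preceq(\tau_0+\epsilon/2+o(1))I$. By (b) and (d), the block-diagonal part of $E'$ has norm $o(1)$. Let $E$ be $E'$ with that part removed.

It remains to bound $\xi(E)$. By (b), the terms with $i>j$ have entries of absolute value at most $n^{o(1)}(d^{-(j+1)/2}+n^{-1/2})$. By (c) and (d), the $(u,v)$ entry of $d^{j/2}N_j-M/2$ is

$$a(3-a)/2+o(1),\qquad a=a_j(u,v).$$

For integers $a\ge0$ we have $a(3-a)/2\le1$ and $|a(3-a)/2|\le a^2$. The first inequality bounds $\max E_{uv}$. To use the second, note that (c) gives $a\le2d^{j/2}|N_j(u,v)|$. So for $v\notin S_k$,

$$\sum_{u\in S_k}a_j(u,v)^2\le4d^j\|(N_j)_{S_k\cup\{v\}}\|^2\le n^{o(1)}(md^j/n+1)=o(m).$$

Hence the first term of $E'$ contributes $o(1)\,\psi d^{-j/2}$ to $|X_0E|_\infty$. ∎

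**From the certificate to the objective.** Let $\Pi=I-X_0$. For $X\in\mathcal X$, let $y=\operatorname{tr}(\Pi X\Pi)\ge0$, and let $b\ge0$ be the sum of the entries of $X$ outside the diagonal blocks. Then

$$\langle X_0,X\rangle=r-b/m,\qquad \operatorname{tr}X=y+\langle X_0,X\rangle.$$

Put $\Delta=X_0X-X_0$. The columns of $X$ are probability vectors, so $\sum_{u,v}|\Delta_{uv}|=2b$. Also $\Delta=X_0\Delta$ and $X-X_0=\Pi X\Pi+\Delta+\Delta^T-\Delta X_0$. Hence for every symmetric $Q$,

$$\langle Q,X-X_0\rangle\le\langle Q,\Pi X\Pi\rangle+6|X_0Q|_\infty\,b.$$

Apply this to $Q=H-\sqrt dE\preceq(\tau_0+2\epsilon)\sqrt d\,I$, and use $\langle E,X-X_0\rangle\le b\max E_{uv}$ and Lemma 2(e). For $\lambda=\tau\sqrt d$ we obtain, uniformly over $X\in\mathcal X$,

$$\frac{\Phi_\lambda(X)-\Phi_\lambda(X_0)}{\sqrt d}\le-(\tau-\tau_0-2\epsilon)\,y-\big(\mu-\tau-m\xi(E)-o(1)\big)\frac bm. \tag{5}$$

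By Lemma 2(a), this also holds with $\tau_0=2$ and $E=0$. If $y=b=0$ then $X=X_0X=X_0$. So $X_0$ is the unique solution whenever both brackets in (5) are positive.

### 4.3 Primal Witness

Call a polynomial $g$ *admissible* if it is nonnegative, its coefficients are nonnegative, and $g_0=1$. By Lemma 1, $\bar g^{j,\tau}=g^{j,\tau}/g^{j,\tau}_0$ is admissible. Write $\bar g^{j}=\bar g^{j,\kappa_j}$ and $\bar g^0=1$. Since $\psi_j(\kappa_j)=0$, we have $\bar g^j_1=\kappa_j$.

**Lemma 4.** *Let $g$ be a fixed admissible polynomial of degree at most $j$. W.h.p. there is a matrix $Y\succeq0$ with*

$$Y\ge0,\qquad Y_{uu}=1+o(1),\qquad\langle W,Y\rangle=(g_1+o(1))n.$$

*Its row sums are at most $n^{1/2+o(1)}$. If $j\alpha<1$, they are at most $(1+o(1))\sum_ig_id^{i/2}$.*

*Proof.* For $i\ge1$ we choose $\rho_i>0$ so that $N_i+\rho_iJ$ is nonnegative off the diagonal. If $i\alpha<1$, Lemma 2(c) allows $\rho_i=(1+o(1))d^{i/2}/n$, and the row sums are then at most $(1+o(1))d^{i/2}$. Otherwise Lemma 2(b) allows $\rho_i=n^{-1/2+o(1)}$, and the row sums are at most $n^{1/2+o(1)}$. In both cases the diagonal entries are $o(1)$ by (b). Put

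$$Y=(1+\zeta)I+\sum_{i\ge1}g_i(N_i+\rho_iJ).$$

Since $g(W)\succeq-o(1)I$, some $\zeta=o(1)$ makes $Y\succeq0$. Finally, $\langle W,\rho_iJ\rangle=o(n)$. By (a) and (b),

$$\langle W,N_i\rangle=\operatorname{tr}(N_{i+1}+N_{i-1})+o(n),$$

which is $n+o(n)$ for $i=1$ and $o(n)$ for $i>1$. ∎

Let $t>0$ be such that $z=\mathbf 1-tY\mathbf 1\ge0$, and put

$$X=tY+\frac{zz^T}{\mathbf 1^Tz}\in\mathcal X, \tag{6}$$

omitting the last term if $z=0$. That term has trace at most $1$. So (4) and Lemma 2(e) give

$$\Phi_{\tau\sqrt d}(X)\ge tn\sqrt d\,(g_1-\tau-o(1))-C\sqrt d. \tag{7}$$

This explains the staircase. To compete with $X_0$ we need $t$ of order $1/m$, so the row sums of $Y$ must be $O(m)$. Below $\sqrt n$, this permits only the degrees $i$ with $d^{i/2}=O(m)$.

## 5 Examples

The numbers below are evaluations of the asymptotic formulas, not simulations. Throughout, $d=n^{0.3}$.

**Increasing block size.** For $m=n^{0.2},\,n^{0.4},\,n^{0.48},\,n^{0.6}$, the thresholds are $1/2$, $1$, $1.215\ldots$ and $2$. In the first case the program counts $n^{0.8}$ blocks exactly as soon as $\mu>1/2$.

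**A transition.** For $m\sim sd$, formula (2) gives

$$\mu_*=\begin{cases}(1+3s)/2,&s\le1/5,\\ 2\sqrt{s(1-s)},&1/5\le s\le1/2,\\ 1,&s\ge1/2.\end{cases}$$

**Tuning without blocks.** On an Erdős–Rényi graph the path is as follows, to leading order.

| $\tau$ | $(0,\frac12)$ | $(\frac12,1)$ | $(1,\kappa_3)$ | $(\kappa_3,2)$ | $(2,\infty)$ |
|---|---|---|---|---|---|
| $\operatorname{tr}\hat X$ | $2n^{0.85}$ | $(1+\tau^{-2})n^{0.7}$ | $c_3(\tau)n^{0.55}$ | $n^{0.5+o(1)}$ | $1$ |

All four spurious regimes meet the range $0.1\le\tau\le2$ searched in the experiments of [21]. An approximate plateau or a sharp drop in the trace is therefore not, by itself, evidence of hierarchical structure.

## 6 Conclusion

We have found the exact tuning range and recovery threshold of the trace-penalized SDP with polynomially many blocks of equal size. A single extremal problem for polynomials gives both the dual certificate and the matching obstruction. Our results do not cover the line $\beta=1/2$, where the threshold passes from the last level of the staircase to $2$, nor blocks of unequal size.

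## A Proof of Theorems 1, 2 and 3

*Proof of Theorem 1.* Let $\tau<\kappa$. If $\beta<1/2$, use (7) with $g=\bar g^j$ and $t=cd^{-j/2}$. If $\beta>1/2$, use it with $g=\bar g^i$, where $\kappa_i>\tau$, and $t=n^{-1/2-o(1)}$. In both cases the optimal value is at least $c\,tn\sqrt d$, so $\operatorname{tr}\hat X\ge c\,tn$ by (4). Since $tn/r=tm$ grows as a power of $n$, part 1 follows.

Let $\tau>\kappa$. Use (5) with $\tau_0=\kappa$ and $2\epsilon<\tau-\kappa$, taking $E=0$ if $\beta>1/2$. We have $m\xi(E)=o(1)$, because for $\beta<1/2$ we have $\psi_j(\kappa_j)=0$ and $\beta<(j+1)\alpha/2$. If $\tau<\mu$, both brackets in (5) are positive, which proves part 2.

If also $\tau>\mu$, substitute $b/m=r-\langle X_0,X\rangle$ and (4) into (5):

$$-C\le\Phi_\lambda(\hat X)/\sqrt d\le-(\tau-\kappa-2\epsilon)\,y-(\tau-\mu)\langle X_0,\hat X\rangle+o(r).$$

Hence $\operatorname{tr}\hat X=y+\langle X_0,\hat X\rangle=o(r)$. ∎

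*Proof of Theorem 2.* **Recovery.** For generic parameters, or for $s=\infty$, the proof of Theorem 1(2) applies. For $s<\infty$, choose $\tau_0\in(\kappa_{j-1},\kappa_j]$ with $\tau_0+s\psi_j(\tau_0)<\mu$. Lemma 3 gives $m\xi(E)\le s\psi_j(\tau_0)+o(1)$. For $\tau=\tau_0+3\epsilon$ and $\epsilon$ small, both brackets in (5) are positive.

The other two programs optimize over subsets of $\mathcal X$ that contain $X_0$ and have constant trace. So $X_0$ is their unique solution too.

**Failure: choice of the polynomial.** Let $\mu<\mu_*$. We first find an admissible $g$ with $g_1>\mu$ whose matrix $Y$ has row sums at most $(1+o(1))m$.

If $\beta>1/2$, take $\bar g^i$ with $\kappa_i>\mu$. In the other generic case, or if $s=\infty$, take $\bar g^j$. If $s<\infty$ and $\mu<\kappa_{j-1}$, take $\bar g^{j-1}$.

In the remaining case $0<s<\infty$, and it suffices to have degree at most $j$, $g_j\le s$ and $g_1>\mu$. Let $x(\tau)=\bar g^{j,\tau}_j$. This function is continuous, and $\bar g^{j,\tau}_1=\tau+\psi_j(\tau)x(\tau)$.

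- If $x(\kappa_j)\le s$, take $\bar g^j$. It has $g_1=\kappa_j\ge\mu_*$.
- If $x(\tau)=s$ for some $\tau$, take $\bar g^{j,\tau}$. It has $g_1\ge\mu_*$ by (2).
- Otherwise $x(\tau)>s$ on $(\kappa_{j-1},\kappa_j]$. Mix $\bar g^{j,\tau}$ and $\bar g^{j-1}$ with weights $s/x(\tau)$ and $1-s/x(\tau)$. Then $g_j=s$ and $g_1\ge\kappa_{j-1}+s\psi_j(\tau)$. By (2), this exceeds $\mu$ for $\tau$ close to $\kappa_{j-1}$.

**Failure: fixing the diagonal.** Fix a small $\eta>0$ and form $X$ in (6) with $t=(1-\eta)/m$. Then $\eta/2\le z_u\le1$, so the entries of the rank-one term lie in $[\eta^2/(4n),\,2/(\eta n)]$. In particular $e_u:=1/m-X_{uu}=(\eta+o(1))/m$.

For a diagonal matrix $D$ let $\tilde D=(I-J/n)D(I-J/n)$, so that

$$\tilde D_{uv}=D_{uv}-(D_{uu}+D_{vv})/n+\operatorname{tr}D/n^2.$$

The equations $\tilde D_{uu}=e_u$ have a solution, with $\operatorname{tr}D=\sum_ue_u/(1-1/n)$ and $D_{uu}=(\eta+o(1))/m>0$. Then $\tilde D\succeq0$, $\tilde D\mathbf 1=0$, and the off-diagonal entries of $\tilde D$ are $O(1/(mn))$. Hence $X'=X+\tilde D$ is feasible for (SDP-D). By (4) and (7),

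$$\Phi_0(X')\ge r\sqrt d\,\big((1-\eta)g_1-C\eta-o(1)\big),$$

with $C$ independent of $\eta$. For small $\eta$ this exceeds $\Phi_0(X_0)$. Since $\operatorname{tr}X'=r$, the matrix $X'$ beats $X_0$ in all three programs and for every $\lambda$. ∎

*Proof of Theorem 3.* For part 1, let

$$V(\tau)=\frac{\max_{X\in\mathcal X}\Phi_{\tau\sqrt d}(X)}{nd^{(1-j)/2}}.$$

Use (7) with $g=\bar g^{j,\tau}$ and $t=(1-o(1))/(g_jd^{j/2})$. This gives $V(\tau)\ge(g_1-\tau)/g_j-o(1)=\psi_j(\tau)-o(1)$.

Conversely, with $E$ from Lemma 3, every $X\in\mathcal X$ satisfies

$$\Phi_{\tau\sqrt d}(X)\le-(\tau-\tau_0-2\epsilon)\sqrt d\operatorname{tr}X+n\sqrt d\,\xi(E)+n\delta. \tag{8}$$

Taking $\tau_0=\tau-2\epsilon$ gives $V(\tau)\le\psi_j(\tau-2\epsilon)+o(1)$. Hence $V\to\psi_j$ in probability at each point of $(\kappa_{j-1},\kappa_j)$.

Let $\hat X$ be any solution at $\tau$. Evaluating the objectives at $\tau\pm h$ on $\hat X$ gives

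$$\frac{V(\tau)-V(\tau+h)}h\le\frac{d^{j/2}}n\operatorname{tr}\hat X\le\frac{V(\tau-h)-V(\tau)}h.$$

Let $n\to\infty$ and then $h\to0$. Both bounds tend to $-\psi_j'(\tau)=c_j(\tau)$.

For part 2, let $\kappa_L<\tau<2$. With $j=L$ and $\tau_0=\kappa_L$, Lemma 3 gives $\xi(E)\le n^{-1/2+o(1)}$. The optimal value is at least $-C\sqrt d$, so (8) gives $\operatorname{tr}\hat X\le n^{1/2+o(1)}$. The matching lower bound follows from (4) and (7), with $g=\bar g^i$, $\kappa_i>\tau$ and $t=n^{-1/2-o(1)}$.

If $\tau>2$, then $H-\lambda I$ is negative definite. Every $X\in\mathcal X$ satisfies $X-J/n\succeq0$, so $J/n$ is the unique solution. ∎

## B Proof of Lemma 1

**The zeros.** Clearly $\kappa_{2k}=2\cos\frac{\pi}{k+2}$, and $F_{2k}<0$ on $(\kappa_{2k-2},\kappa_{2k})$ for $k\ge1$. For $k\ge0$, $F_{2k+1}$ is positive on $[2,\infty)$, and $F_{2k+1}(2\cos\theta)$ has the sign of

$$\frac{\sin((k+3)\theta)}{k+3}+\frac{\sin((k+2)\theta)}{k+2}.$$

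This is positive on $(0,\frac\pi{k+3}]$ and negative at $\frac\pi{k+2}$. In between, its derivative $2\cos((k+\frac52)\theta)\cos\frac\theta2$ is negative. So $\kappa_{2k}<\kappa_{2k+1}<\kappa_{2k+2}$, and $F_{2k+1}<0$ on $[\kappa_{2k},\kappa_{2k+1})$.

Also $\kappa_{-1}=-2$, and $F_{j-2}>0$ to the right of $\kappa_{j-2}$. Thus $\psi_j$ is continuous and nonnegative on $[\kappa_{j-1},\kappa_j]$.

**The optimizer.** Write $\tau=2\cos\theta$. Define a weight $w$ and an infinite sequence $(\tilde h_i)$ by

$$
\begin{aligned}
j=2k:&\quad w=1,&&\tilde h_i=P_i(\tau);\\
j=2k+1:&\quad w=2+x,&&\tilde h_i=P_i(\tau)-P_i(-2)\frac{P_{k+1}(\tau)}{P_{k+1}(-2)}.
\end{aligned}
$$

We claim that $\tilde h_i>0$ for $i\le k$. In the even case this holds because $\theta<\pi/(k+1)$. In the odd case $\theta<\pi/(k+2)$, so $P_i(\tau)/(i+1)$ is positive and strictly decreasing for $i\le k+1$. The claim then follows from $P_i(-2)=(-1)^i(i+1)$.

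Let $h=\sum_{i\le k}\tilde h_iP_i/\tilde h_k$ and $g^{j,\tau}=wh^2$. This polynomial is monic of degree $j$, nonnegative, and continuous in $\tau$. Its coefficients are nonnegative, because a product of two of the $P_i$ is a sum of such polynomials.

Multiplication by $x$ acts on coefficient sequences by $(T\tilde h)_i=\tilde h_{i-1}+\tilde h_{i+1}$, with $\tilde h_{-1}=0$. The operator $(T-\tau)w(T)$ annihilates the infinite sequence $\tilde h$. In the odd case we also have $\tilde h_{k+1}=0$. So after truncating at $k$, the coefficients of $(x-\tau)wh$ with index below $k$ vanish. The coefficient with index $k$ is $-\tilde h_{k+1}/\tilde h_k$ in the even case and $-\tilde h_{k+2}/\tilde h_k$ in the odd case.

Both of these equal $\psi_j(\tau)$. In the odd case this is because $(k+2)\tilde h_{k+2}=F_j(\tau)$ and $(k+2)\tilde h_k=F_{j-2}(\tau)$. Consequently the functional $\mathcal L(g)=\tau g_0-g_1+\psi_j(\tau)g_j$ satisfies

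$$\mathcal L(whR)=0\quad\text{for every polynomial }R\text{ of degree at most }k. \tag{9}$$

Taking $R=h$ gives equality in (3).

**The inequality.** We use induction on $j$. Nonnegative polynomials of degree less than $j$ satisfy $g_1\le\kappa_{j-1}g_0$. This is trivial for $j=1$, and otherwise it is (3) for $j-1$ at $\kappa_{j-1}$. Since $\tau>\kappa_{j-1}$, $\mathcal L$ is strictly positive on the nonzero ones.

If $h$ had fewer than $k$ sign changes in $(-2,2)$, some $R$ of degree less than $k$ would make $whR$ nonzero and nonnegative, contradicting (9). So the zeros of $wh$ are simple and lie in $[-2,2)$.

For each zero $z$ of $h$ let $\ell_z=w\,(h/(x-z))^2$. In the odd case also let $\ell_{-2}=h^2$. Each $\ell_z$ is nonnegative, has degree less than $j$, is positive at $z$, and vanishes at the other zeros of $wh$. If $\deg g\le j$, then $g-\sum_zg(z)\ell_z/\ell_z(z)$ is divisible by $wh$. By (9),

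$$\mathcal L(g)=\sum_zg(z)\,\frac{\mathcal L(\ell_z)}{\ell_z(z)},$$

which is nonnegative when $g$ is. ∎

## C Proof of Lemma 2

By the Chernoff bound, all degrees of $G$ are $(1+o(1))d$ w.h.p. We work on this event in parts (a) and (c).

**Part (a).** Vu's bound [20] gives $\|G-\mathbb EG\|\le(2+o(1))\sqrt{nq}$ w.h.p. whenever $nq/\log^4n\to\infty$. This proves the first claim.

Let $W^{\circ\ell}$ be the entrywise power and $D_\ell=\operatorname{diag}(W^{\circ\ell}\mathbf 1)$. Then $\|D_2-I\|=o(1)$. Since $|W|_\infty\le d^{-1/2}$, bounding absolute row sums shows that $\|W^{\circ\ell}\|$ and $\|D_\ell\|$ are $o(1)$ for $\ell\ge3$.

Define $N_i^{[\ell]}$ like $N_i$, with the weight of the last step raised to the power $\ell$, and put $N_0^{[\ell]}=0$. Separating the walks whose last step backtracks gives, for $i\ge1$,

$$N_{i+1}^{[\ell]}=N_iW^{\circ\ell}-N_{i-1}D_{\ell+1}+N_{i-1}^{[\ell+2]}.$$

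Induction on $i$ now gives $\|N_i^{[\ell]}\|=o(1)$ for $\ell\ge3$, together with $\|N_i-P_i(W)\|=o(1)$.

**A counting fact.** Suppose a set of *old* vertices and edges is given, where old edges have old endpoints. If adding a walk creates $\nu$ new vertices and $e$ new edges, call $n^\nu q^e$ its *cost*. If the walk starts at an old vertex, then $\nu\le e$, so the cost is at most $d^\nu$.

> **(★)** If a non-backtracking walk of length at most $i$ has two old endpoints, then either $\nu=e=0$ and its cost is $1$, or $\nu\le e-1$ and its cost is at most $d^i/n$.

Indeed, each new vertex is interior to the walk, so it meets two distinct edges, both new. The first new edge has an old endpoint. So $2e\ge2\nu+1$ whenever $e\ge1$.

In the moment sums below we group terms by their *pattern*, meaning the set of coincidences among their vertices. For a fixed moment there are $O(1)$ patterns.

**Part (b).** Expand $\mathbb E\operatorname{tr}((N_i)_S)^{2k}$ over closed chains of $2k$ non-backtracking walks with endpoints in $S$. A term vanishes unless every edge is traversed at least twice. So it has $e\le ik$ distinct edges, and its absolute value is at most $q^ed^{-ik}$.

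Consider a pattern with $\nu$ vertices, of which $\nu_0$ are endpoints, and let $\chi=e-\nu+1$ be its cycle rank. With $\rho=|S|/n\ge1/n$, its contribution is at most

$$\rho^{\nu_0}n^\nu q^ed^{-ik}=n\rho^{\nu_0}n^{-\chi}d^{e-ik}\le n\rho^{\nu_0+\chi}d^{e-ik}.$$

Add the walks in order. Each walk that brings new edges either ends at a new vertex or, by (★), raises the cycle rank. Hence $e\le i(\nu_0+\chi)$, and the contribution is at most

$$n\rho^{e/i}(d^{-i})^{k-e/i}\le n\max(\rho,d^{-i})^k.$$

Since $k$ is arbitrary, Markov's inequality and a union bound over the $O(n^2)$ sets $S$ prove (b).

**Part (c).** Expanding the product gives $d^{i/2}N_i(u,v)=\sum_{B\subseteq\{1,\dots,i\}}(-q)^{|B|}w_B$. Here $w_B$ counts the non-backtracking walks from $u$ to $v$ whose steps outside $B$ lie in $G$. In particular $w_\emptyset=a_i(u,v)$.

For $B\ne\emptyset$, fix one step in $B$, and choose the interior vertices by moving towards that step from both ends. Every other step has $(1+o(1))n$ choices if it is in $B$, and $(1+o(1))d$ choices otherwise. This remains true if all vertices are required to be distinct. Thus $q^{|B|}w_B=(1+o(1))d^i/n$. Since $\sum_{B\ne\emptyset}(-1)^{|B|}=-1$, the first claim follows. The second follows from the bound on the degrees.

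**Part (d): the entries.** Let $\omega=\max(1/d,\,d^i/n)\le n^{-c}$. For an ordered pair $(\gamma,\gamma')$ of distinct non-backtracking walks of length $i$ from $u$ to $v$, let $U$ be the set of edges in their union. Define the symmetric matrix

$$M_{uv}=\sum_{(\gamma,\gamma')}\ \prod_{e\in U}(G_e-q).$$

The same sum with $G_e$ in place of $G_e-q$ equals $a_i(u,v)(a_i(u,v)-1)$. The two sums differ in absolute value by at most

$$Z=\sum_{(\gamma,\gamma')}\ \sum_{K\subsetneq U}q^{|U\setminus K|}\prod_{e\in K}G_e.$$

A term of $\mathbb EZ^k$ is a product over $t=1,\dots,k$ of powers of $q$, with exponents

$$|U_t\setminus K_t|+\Big|K_t\setminus\bigcup_{t'<t}K_{t'}\Big|.$$

This exponent is at least $1$, and at least the number of edges of $U_t$ lying in no earlier $U_{t'}$.

Start with $u,v$ old, and add $U_1,\dots,U_k$ in order. If $U_t$ has a new edge, then by (★) its new vertices and its power of $q$ together contribute at most $\omega$. Otherwise it has no new vertex and contributes at most $q\le\omega$. So $\mathbb EZ^k=O(\omega^k)$ for every fixed $k$. Therefore $Z=o(1)$ for all $u\ne v$ simultaneously, w.h.p.

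**Part (d): the norm.** Expand $\mathbb E\operatorname{tr}M^{2k}$ over vertices $u_0,\dots,u_{2k}=u_0$ and pairs of walks from $u_{t-1}$ to $u_t$, with edge sets $U_t$. A term vanishes unless each of its edges lies in at least two of the sets $U_t$. A pattern with $\nu$ vertices and $e$ edges contributes at most $n^\nu q^e$.

Starting from the single old vertex $u_0$, let $C_t^+$ be the cost of $U_t$ when the sets are added in increasing order. Let $C_t^-$ be its cost in decreasing order. Then $n^{\nu-1}q^e=\prod_tC_t^+=\prod_tC_t^-$. We claim that

$$C_t^+C_t^-\le\omega d^i. \tag{10}$$

Given the claim, $\mathbb E\operatorname{tr}M^{2k}=O(n(\omega d^i)^k)$ for every fixed $k$, and so $\|M\|=o(d^{i/2})$ w.h.p.

To prove (10), fix $t$ and write its pair as $\gamma=(x_0,\dots,x_i)$ and $\gamma'$. Call a vertex or edge *early* if it is old when $U_t$ is added in increasing order, and *late* if it is old in decreasing order. Then $x_0$ is early, $x_i$ is late, and every edge of $U_t$ is early or late.

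Let $l$ be the last index with $x_l$ early, and $l'$ the first index with $x_{l'}$ late. If $l<i$, the edge $x_lx_{l+1}$ is not early, so it is late. Hence $l'\le l$ in all cases.

In increasing order, add $x_0,\dots,x_l$, then the rest of $\gamma$, then $\gamma'$. By (★), the first and third pieces cost at most $1$, so $C_t^+\le d^{i-l}$. This bound improves by a factor $\omega$ unless both of the following hold:

- $x_{l+1},\dots,x_i$ are distinct from each other and from $x_0,\dots,x_l$;
- every edge of $\gamma'$ outside $\gamma$ is early.

Symmetrically $C_t^-\le d^{l'}$, with the corresponding improvement.

Suppose (10) fails. Then $l=l'$ and neither improvement applies. So $\gamma$ is a path, and every edge of $\gamma'$ outside $\gamma$ is both early and late. The only vertex of $\gamma$ that is both early and late is $x_l$, so those edges meet $\gamma$ only at $x_l$. Each edge of $\gamma$ therefore separates $x_0$ from $x_i$ in $U_t$, and $\gamma'$ must traverse all $i$ of them. As $\gamma'$ has length $i$, this forces $\gamma'=\gamma$, a contradiction.

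**Part (e).** The matrix $H-\sqrt d\,W$ is block diagonal, with blocks

$$(A-\mathbb EA)_{S_k}-(G-\mathbb EG)_{S_k}-pI.$$

By the matrix Bernstein inequality, w.h.p. all these blocks have norm $O(\sqrt{mp\log n}+\log n)$. The scalar Bernstein inequality gives the same bound for all the sums $\sum_{u\in S_k}H_{uv}$, which are the entries of $mX_0H$. By (1), $mp=dm/n+O(\sqrt d)\le dn^{-c}$. So both bounds are $o(\sqrt d)$. ∎
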